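# Local Normalization of All Orders: An Instance-Optimal Test for Tail and Oscillatory Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel integrated $R^2$ of Roudaki et al. (2026) normalizes each feature of the response separately, with the aim of detecting dependence that is confined to a tail or oscillates in the covariate. We determine how well such dependence can be detected, for each alternative individually.

The $n$ covariates, which may lie in any space, are placed on the leaves of a balanced binary tree. The benchmark is an oracle that knows all conditional distributions of the response up to the left–right orientation of the nodes. We introduce a locally normalized kernel statistic, evaluated by an $\mathcal O(n^2)$ recursion. For a binary feature, its test is consistent against every alternative at which the oracle beats chance with $(\pi/2-\varepsilon)\,n/\log_2 n$ responses. The constant $\pi/2$ cannot be improved by any test.

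Integrating the statistic over features adapts to their unknown location at a logarithmic cost. For bounded likelihood ratios, we express the detection boundary through the locally normalized $R^2$. For light-tailed responses with Gaussian noise, the test is within a polylogarithmic factor of an oracle that sees the responses themselves.

## 1 Introduction

Deciding whether a response depends on a covariate is a basic statistical task, and most tests do well only against some kinds of dependence. The coefficient of Chatterjee (2021) and its kernel extension (Deb et al., 2020) compare responses at neighbouring covariates, which makes them sensitive to oscillation. Azadkia and Roudaki (2025) normalized each threshold of the response by its own variance, so that dependence in a tail is not drowned out. Roudaki et al. (2026) carried this *local normalization* over to kernels on general spaces. Their theory concerns the population measure and its estimation, while the gain in power is supported by experiments.

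This leaves open how much data such dependence requires, and whether one test can achieve it. Power results for Chatterjee-type statistics mainly treat particular local families (Shi et al., 2022; Lin and Han, 2023; Auddy et al., 2024; Azadkia and Dette, 2026). Minimax results treat the worst member of a smoothness or sparsity class (Ingster, 2000; Donoho and Jin, 2004; Berrett et al., 2021; Albert et al., 2022).

We give a guarantee for every alternative. An oracle that knows the sign of each oscillation is out of reach, so we withhold these signs from it. It still knows the frequencies, the amplitudes, the sparsity and the way the scales are nested. We make the following **contributions**.

1. We define a locally normalized kernel statistic that satisfies a finite-sample oracle inequality. No assumption is made on the covariates or on the conditional distributions.
2. We find the exact price of not knowing the alternative. For a binary feature, it is a factor $(2/\pi)\log_2 n$ in the number of responses. Our test attains this factor and no test does better. We also find the constant for every fixed number of labels.
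3. We adapt to the unknown location of the feature. For bounded likelihood ratios, we give the detection boundary up to logarithms, and the mass of the tail enters it only through the locally normalized $R^2$.
4. For light-tailed responses with Gaussian noise, we remove the restriction of the oracle to features.

The paper has the following **outline**. Section 2 fixes notation and Section 3 reviews related work. Section 4 defines the oracle and the statistic, and Section 5 treats computation. Section 6 contains the optimality results and Section 7 an illustration. The proofs are in the appendix.

## 2 Notations

**General conventions.** We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, $\mathbb V$ for variance and $\mathrm{MI}$ for mutual information. Positive constants $c,C$ may change from line to line. A test is a function with values in $[0,1]$.

**Trees.** Throughout, $n=2^h$ with $h\ge1$, and $[n]$ is the set of leaves of the perfect binary tree of height $h$. A node $I$ is identified with the set of leaves below it, and its children are $I_0$ and $I_1$. The automorphism group $\mathcal G$ is generated by the swaps of the two subtrees of a node. "Invariant" means invariant under $\mathcal G$.

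**Features.** A *feature system* on a measurable space $\mathcal Y$ is a measurable map $\mathbf k=(k_1,\dots,k_J)$ from $\mathcal Y$ to the probability vectors on $[J]$. We take $J\ge2$ and put $m=J-1$. The main example is $(k_{\mathcal Y}(\cdot,y),\,1-k_{\mathcal Y}(\cdot,y))$ for a $[0,1]$-valued kernel $k_{\mathcal Y}$ and a location $y$. Thresholds, kernel level sets and finite partitions are further examples.

## 3 Related Dependence Measures and Benchmarks

The kernel integrated $R^2$ is
$$
D(Y,X)=\int \frac{\mathbb V\big(\mathbb E[k_{\mathcal Y}(Y,y)\mid X]\big)}{\mathbb V\big(k_{\mathcal Y}(Y,y)\big)}\,\mathrm d\mathbb P_Y(y).
$$
Threshold features give the measure of Azadkia and Roudaki (2025). The nearest-neighbour estimator of $D$ uses pairs of responses at one scale. Our statistic keeps the local normalization but uses configurations of every size and at every scale.

Comparison with an oracle that knows the alternative up to a symmetry comes from competitive testing. For two samples on an unstructured alphabet, the price is polynomial (Acharya et al., 2012). For uniformity on a finite set, it is at most polylogarithmic (Blanc et al., 2025). These are the closest earlier results. We know of no earlier result of this kind for multiscale dependence.

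Our proofs borrow two further ideas. Han and Niles-Weed (2024) express the $\chi^2$-divergence of a permutation mixture as a permanent, and our statistic is a permanent over a subgroup. Our lower bound uses signed subtree counts, as in correlation detection for graphs and trees (Mao et al., 2024; Ganassali et al., 2024).

## 4 The Oracle and the Statistic

**Assumption 1.** (i) The observations are assigned to the leaves by a rule that uses only the covariates. (ii) Given the covariates, $Y_1,\dots,Y_n$ are independent, with laws $P=(P_1,\dots,P_n)$.

All probabilities are conditional on the covariates. The null hypothesis is $P_1=\dots=P_n$, with the common law unknown.

**Remark 1.**

1. An i.i.d. sample satisfies (ii), and independence of $X$ and $Y$ implies the null hypothesis.
2. Natural rules in (i) are sorting, recursive median splits and repeated matching of neighbours. The results hold for every rule.
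3. The *rearrangement* $\sigma P=(P_{\sigma(i)})_i$, for $\sigma\in\mathcal G$, has the same multiscale structure as $P$ and differs only in orientation.

Fix $\mathbf k$. An *observation at rate $r$* is a vector $Z\in([J]\cup\{*\})^n$ whose coordinates are independent given the responses, with
$$
\mathbb P(Z_i=c\mid Y_i)=r\,k_c(Y_i),\qquad \mathbb P(Z_i=*\mid Y_i)=1-r .
$$
Thus about $rn$ responses are seen, through their labels. Under the null hypothesis, the law of $Z$ depends only on $q=\mathbb E\,\mathbf k(Y_1)$. We denote this law by $\nu_q$ and its expectation by $\mathbb E_q$.

**Definition 1 (Oracle).** The advantage and the sample size of the oracle are
$$
A_r(P)=\max_T\Big\{\min_{\sigma\in\mathcal G}\mathbb E_{\sigma P}T(Z)-\max_q\mathbb E_qT(Z)\Big\},
$$
$$
n^*(P;\mathbf k)=n\cdot\min\{r\le1:A_r(P)\ge0.99\},
$$
where $\min\emptyset=\infty$.

The test $T$ may depend on $P$. Averaging $T$ over $\mathcal G$ cannot lower the objective, so $T$ may be taken invariant. The advantage is continuous and non-decreasing in $r$.

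**Definition 2 (Tree statistic).** For a positive probability vector $q$ and $\rho\in(0,1)$, let
$$
\kappa_q(u,v)=\sum_{c=1}^J\frac{(k_c(u)-q_c)(k_c(v)-q_c)}{q_c}=\sum_{c=1}^J\frac{k_c(u)k_c(v)}{q_c}-1,
$$
$$
S_\rho(q)=\frac1{|\mathcal G|}\sum_{\sigma\in\mathcal G}\prod_{i=1}^n\big(1+\rho\,\kappa_q(Y_i,Y_{\sigma(i)})\big),\qquad \hat S_\rho=\inf_qS_\rho(q).
$$

**Remark 2.** For $J=2$, put $\phi_i=(k_1(Y_i)-q_1)/\sqrt{q_1(1-q_1)}$. Expanding the product gives
$$
S_\rho(q)=1+\sum_{\ell\ge1}\rho^\ell\sum_{O}\Big(|O|^{-1/2}\sum_{B\in O}\prod_{i\in B}\phi_i\Big)^2,\tag{1}
$$
where $O$ runs over the orbits of $\ell$-subsets of leaves. For the orbit of sibling pairs, the bracket is $\sqrt{n/2}$ times a nearest-neighbour estimate of the $R^2$ of the label. For indicator features, this $R^2$ is the integrand of $D$.

Define
$$
F(\rho)=\frac1{|\mathcal G|}\sum_{\sigma\in\mathcal G}\ \prod_{\text{cycles }\zeta\text{ of }\sigma}\big(1+m\rho^{|\zeta|}\big).
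$$

**Theorem 1 (Oracle inequality).** Under Assumption 1, $\hat S_\rho\ge1$ and the following hold.

(i) Under the null hypothesis, $\mathbb E\hat S_\rho\le F(\rho)$. If $\rho\le1/(2mh)$, then $F(\rho)\le1+1/h$.

(ii) If $A=A_\rho(P)>0$, then $\hat S_\rho\ge1+A^2$ with probability at least $1-\rho/A^2$.

(iii) For every positive $q$ and every invariant test $T$ at rate $\rho$, we have $S_\rho(q)\,\mathbb E_qT\ge(\mathbb E[T\mid Y])^2$, where $Y=(Y_1,\dots,Y_n)$.

## 5 Computational Complexity

The group $\mathcal G$ has $2^{n-1}$ elements, but the sum over it factorizes, as for tree kernels (Collins and Duffy, 2001). For leaves, put $s(i,j)=1+\rho\kappa_q(Y_i,Y_j)$. For nodes of equal height, put
$$
s(I,I')=\tfrac12\big[s(I_0,I_0')\,s(I_1,I_1')+s(I_0,I_1')\,s(I_1,I_0')\big].
$$
By induction, $s(I,I')$ is the average of $\prod_{i\in I}s(i,\sigma(i))$ over the tree isomorphisms $\sigma:I\to I'$. Hence $S_\rho(q)=s([n],[n])$, at a cost of $\mathcal O(Jn^2)$ operations.

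Moreover, $S_\rho(q)$ is a polynomial in $1/q_1,\dots,1/q_J$ with non-negative coefficients, so it is convex in $q$. For a binary feature, $\hat S_\rho$ requires one convex minimization over an interval.

## 6 Optimality and Detection Boundary

### 6.1 The Exact Price of Not Knowing the Alternative

Let
$$
\gamma_J=\frac{2}{\sqrt{J-1}}\arctan\frac1{\sqrt{J-1}},\qquad\text{so that }\gamma_2=\frac\pi2 .
$$

**Theorem 2.** Fix $J$, let $n\to\infty$, and suppose that Assumption 1 holds.

(i) Let $0<x<\gamma_J$. The test that rejects when $\hat S_{x/h}\ge1+h^{-1/2}$ has level $\mathcal O(h^{-1/2})$. Its power is at least $1-xh^{-1/2}$ against **every** $P$ with $A_{x/h}(P)\ge h^{-1/4}$.

(ii) Let $x>\gamma_J$, and suppose that each of the $J$ unit vectors is a value of $\mathbf k$. For every sequence of level-$\alpha$ tests based on all the data, there are alternatives $P^{(n)}$ with $A_{x/h}(P^{(n)})\to1$ against which the power is at most $\alpha+o(1)$.

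Below the threshold, our test is consistent whenever the oracle does appreciably better than chance. Above it, every test is powerless against some alternative that the oracle detects with vanishing error.

**Remark 3.**

1. Consider any class of alternatives that is closed under rearrangement, such as a Haar–Besov ball with an $L^p$ separation or a class of sparse signals. If some test at rate $x/h$, with $x<\gamma_J$, is uniformly consistent on the class, then so is ours. It need not be told the class.
2. Apart from the numerical bound on $F$, Theorem 1 and its proof hold for any permutation group. Take the group preserving one partition into equal blocks, which models oscillation at a single known frequency. An orbit in Lemma B.1 is then determined by the multiset of letter counts of the blocks. Hence
$$F(\rho)\le\prod_{\ell\ge1}(1-\rho^\ell)^{-\binom{\ell+m-1}{\ell}}<\infty,$$
uniformly in $n$. For each fixed $\rho<1$, the level-$\alpha$ test $\hat S_\rho\ge F(\rho)/\alpha$ therefore has power tending to one whenever $A_\rho\to1$. At a single frequency, the price is only a factor $1+\varepsilon$.

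### 6.2 Integrating over Locations

Let $(\mathbf k^y)$ be a jointly measurable family of feature systems, where $\mathbf k^y$ has $J_y$ labels. Let $\mu$ be a distribution of $y$ chosen independently of the responses, for example the empirical law of a pilot sample. Define
$$
\bar S=\int\hat S_{\rho_y}(\mathbf k^y)\,\mathrm d\mu(y),\qquad \rho_y=\frac1{2(J_y-1)h}.
$$
Up to a factor two, this is an average of e-values (Vovk and Wang, 2021).

**Theorem 3.** Under Assumption 1, the test that rejects when $\bar S\ge2/\alpha$ has level $\alpha$. Let $w\in(0,1]$ and $t=\lceil2\log(25/(\alpha w))\rceil$. The power is at least $0.9$ whenever
$$
n\ge2(J_y-1)\,h\,t\;n^*(P;\mathbf k^y)
$$
for all $y$ in a set of $\mu$-measure at least $w$.

Averaging $R^2$ itself multiplies the contribution of such a set by $w$. Averaging $\hat S$ costs only $\log(1/w)$. With a pilot sample of size $n$, a single informative location suffices, at a total price $\mathcal O(\log^2n)$ for binary features.

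### 6.3 The Detection Boundary

We next evaluate $n^*$ for a binary feature. Put $p_i=\mathbb E\,k_1(Y_i)$, and let $p$ be the mean of the $p_i$.

**Assumption 2.** We have $J=2$, $0<p\le1/2$ and $p_i\le\Lambda p$ for all $i$. Sibling leaves have the same $p_i$.

The last condition says that the design resolves the oscillation. No lower bound on $p$ is imposed.

For a node $I$ and a power of two $b$ with $2\le b\le|I|$, split $I$ into its $|I|/b$ subnodes of size $b$, called blocks. Let $\bar p_i$ be the mean of the $p_j$ over the block containing $i$. Define
$$
R^2(I,b)=\frac1n\sum_{i\in I}\frac{(\bar p_i-p)^2}{p(1-p)},\qquad \Delta=\max_{I,b}\frac{R^2(I,b)}{\sqrt{|I|/b}} .
$$

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and that $\Delta>0$.

(i) If $rn\le1/(5h^2\Delta)$, then $A_r(P)\le0.71/h$. In particular, $n^*(P;\mathbf k)\ge1/(5h^2\Delta)$.

(ii) For an absolute constant $C$, we have $n^*(P;\mathbf k)\le C\Lambda h/\Delta$ whenever the right-hand side is at most $n$.

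Up to logarithms, the sample size is the square root of the number of oscillations divided by the locally normalized $R^2$, at the best place and scale.

### 6.4 An Oracle That Sees the Responses

Define $n^*_{\rm full}(P)$ as in Definition 1, except that the oracle sees $Y_i$ itself with probability $r$, and the maxima are replaced by suprema over all tests and all null laws.

**Assumption 3.** We have $\mathcal Y=\mathbb R^d$ and $Y_i=W_i+\tau\varepsilon_i$. Here $\tau>0$, all $W_i$ and $\varepsilon_i$ are independent, and the $\varepsilon_i$ are standard normal. For some power of two $B\in[\tau,n\tau]$,
$$\sum_i\mathbb P\big(Y_i\notin[-B,B)^d\big)\le0.01.$$

The laws of the $W_i$ are otherwise arbitrary. This covers Gaussian regression with any mean function and any variance function bounded below, subject to the tail condition.

**Theorem 5.** There are $c,C$, depending only on $d$, for which the following holds under Assumptions 1 and 3. Let $a\le c\tau h^{-5/2}$ be a power of two. Let $\mathbf k$ consist of the indicators of the cubes of side $a$ that tile $[-B,B)^d$, together with the indicator of the complement. Then
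$$
n^*(P;\mathbf k)\le CJh\;n^*_{\rm full}(P)
$$
whenever the right-hand side is at most $n$.

Apply Theorem 3 with weights proportional to $2^{-|i|-|j|}$ on the grids $(a,B)=(2^i,2^j)$, $i\le j$. If $\tau$ is fixed and the responses have uniformly exponential tails, then $J$ and $1/w$ are polylogarithmic in $n$. One test, which knows neither $\tau$ nor $B$, then has power $0.9$ against every such $P$ with
$$n\ge C(\log n)^C\,n^*_{\rm full}(P).$$

Table 1 collects the guarantees.

| Oracle | Price in responses |
|---|---|
| Fixed features, one known frequency | $1+\varepsilon$ |
| Fixed features, all frequencies | $(1+o(1))\log_2n/\gamma_J$, optimal |
| Best of $n$ kernel locations | $\mathcal O(\log^2 n)$ |
| Full response, Gaussian noise, light tails | $(\log n)^{\mathcal O(1)}$ |

*Table 1: The price of not knowing the alternative.*

## 7 Illustration

Let $Y$ be real and continuous, and consider an upper tail of mass $p\le1/2$. A node containing a fraction $v$ of the covariates is split into $L\ge2$ blocks of size at least two. The tail has conditional probability $p(1\pm\theta)$ on alternate blocks and $p$ elsewhere, where $0<\theta\le1$. The laws of $Y$ within and outside the tail do not depend on the covariate.

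Then $\Delta=vp\theta^2/((1-p)\sqrt L)$. The tail indicator is sufficient, so the bound in Theorem 4(i) applies to all tests. Thresholds with tail mass in $[p/2,p]$ have comparable $\Delta$, so Theorem 3 applies with $\mu=\mathbb P_Y$ and $w=p/2$. Up to logarithms, the boundary is
$$
n\,v\,p\,\theta^2\asymp\sqrt L,
$$
and the integrated test attains it without knowing $v$, $p$, $\theta$ or $L$.

At $q_1=p$, the pair brackets in (1) have means of absolute value at most $n\Delta\sqrt{v/2}$. When $v$ is polynomially small, these are negligible near the boundary. This is why the statistic includes higher orders.

Our results have three limitations. The benchmark depends on the chosen tree. The sharp constant is proved for fixed $J$ only. The error terms in Theorem 2 decay slowly, and we make no claim about performance in small samples.

## A Proofs

The lemmas used here are proved in Appendix B. The external results are stated in Appendix C.

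### A.1 Proof of Theorem 1

Fix a positive $q$. Given $Y$, the observation at rate $\rho$ has density $f(z)=\prod_if_i(z_i)$ with respect to $\nu_q$, where $f_i(*)=1$ and $f_i(c)=k_c(Y_i)/q_c$. In $L^2$ of one coordinate,
$$\langle f_i,f_j\rangle=1+\rho\kappa_q(Y_i,Y_j).$$
Averaging over $\mathcal G$ is the orthogonal projection $\Pi$ of $L^2(\nu_q)$ onto the invariant functions. Therefore
$$
S_\rho(q)=\langle f,\Pi f\rangle=\|\Pi f\|^2=1+\|\Pi f-1\|^2\ge1 .
$$
For an invariant test, $\mathbb E[T\mid Y]=\langle T,f\rangle=\langle T,\Pi f\rangle$.

*Proof of (iii).* Apply the Cauchy–Schwarz inequality to the last identity and use $T^2\le T$.

*Proof of (ii).* Let $T$ be an optimal invariant test. Since $\mathbb V_q(T)\le1/4$, the Cauchy–Schwarz inequality gives, for every positive $q$,
$$
(\mathbb E[T\mid Y]-\mathbb E_qT)^2\le(S_\rho(q)-1)/4.\tag{A.1}
$$
Let $C_i$ be a label drawn from $\mathbf k(Y_i)$. For any function $g$,
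$$
\mathbb V\big(\mathbb E[g(Z_i)\mid Y_i]\big)\le\rho^2\,\mathbb V\big(g(C_i)\big)\le\rho\,\mathbb V\big(g(Z_i)\big).
$$
By (C1), $\mathbb V(\mathbb E[T\mid Y])\le\rho/4$. By Chebyshev's inequality, $\mathbb E[T\mid Y]\ge\mathbb E_PT-A/2$ with probability at least $1-\rho/A^2$. On this event, $\mathbb E[T\mid Y]-\mathbb E_qT\ge A/2$ for all $q$ simultaneously, and (A.1) gives $\hat S_\rho\ge1+A^2$.

*Proof of (i).* Take $q=\mathbb E\,\mathbf k(Y_1)$. If $q_c=0$, then $k_c(Y_i)=0$ almost surely. Such labels may be deleted, and $\hat S_\rho\le S_\rho(q)$ still holds by continuity.

The kernel $1+\kappa_q$ is positive semi-definite, non-negative and of rank at most $J$, and it integrates to one in each variable. On $L^2(P_1)$ it therefore has the eigenvalue $1$ on constants and at most $m$ further non-zero eigenvalues $\lambda_j\in(0,1]$. The kernel $1+\rho\kappa_q$ has the eigenvalues $1$ and $\rho\lambda_j$.

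For fixed $\sigma$, the expectation of the product in Definition 2 factorizes over the cycles of $\sigma$. A cycle of length $\ell$ contributes the trace of the $\ell$-th power of this kernel, which is at most $1+m\rho^\ell$. Hence $\mathbb ES_\rho(q)\le F(\rho)$. The bound on $F$ follows from Lemma B.1(i). ∎

### A.2 Proof of Theorem 2

*Proof of (i).* By Theorem 1(i) and Lemma B.1(ii), the non-negative variable $\hat S_{x/h}-1$ has null mean $\mathcal O(1/h)$. Markov's inequality gives the level, and Theorem 1(ii) gives the power.

*Proof of (ii).* Put $r=x/h$. For each $c\in[J]$, choose $u_c\in\mathcal Y$ with $k_c(u_c)=1$. For $\omega\in[J]^n$, let $P^\omega$ be the alternative under which $Y_i=u_{\omega_i}$.

Draw $\omega$ uniformly. The responses are then i.i.d., so the power of a level-$\alpha$ test, averaged over $\omega$, is at most $\alpha$. It therefore suffices to prove that $A_r(P^\omega)\to1$ in probability.

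*Step 1: choice of patterns.* Fix $\varepsilon>0$ with $\beta=x(1-2\varepsilon)/\gamma_J>1$. Let
$$H=\lfloor(1-\varepsilon)h\rfloor,\qquad \ell=\lceil3\log h/\log\beta\rceil.$$
Take the $K$ orbits given by Lemma B.1(iii) for the tree of height $H$. For large $h$, we have $H-\ell\ge(1-2\varepsilon)h$, and hence
$$
Kr^\ell\ge\beta^\ell/h\ge h^2,\qquad K\le h^{C\ell}.\tag{A.2}
$$

*Step 2: the oracle's statistic.* Let $1,\chi_1,\dots,\chi_m$ be a real orthonormal basis for the uniform law on $[J]$. Put $\tilde\chi_j(c)=r^{-1/2}\chi_j(c)$ and $\tilde\chi_j(*)=0$. For each chosen orbit $O$, define on a tree of height $H$
$$
f_O(\omega)=|O|^{-1/2}\sum_{e\in O}\prod_{i:e_i\ne0}\chi_{e_i}(\omega_i).
$$
Define $g_O(z)$ in the same way, with $\tilde\chi$ in place of $\chi$.

The vectors $f=(f_O)$ and $g=(g_O)$ in $\mathbb R^K$ are invariant. Under uniform labels, each is centred with identity covariance. If $Z$ is observed from $P^\omega$, then $\mathbb E[g(Z)\mid\omega]=r^{\ell/2}f(\omega)$.

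Let $f_s$ and $g_s$ be these vectors on the $M=2^{h-H}\ge2^{\varepsilon h}$ subtrees of height $H$, and set
$$
U=\frac1M\sum_{s,s'=1}^M\langle f_s,g_{s'}\rangle .
$$
For fixed $\omega$, this is an invariant function of $Z$.

*Step 3: moments.* If $Z$ has uniform labels and is independent of $\omega$, then $U$ has mean zero and variance $K$.

If $Z$ is observed from $P^\omega$, the pairs $(f_s,g_s)$ are i.i.d. and $\mathbb EU=Kr^{\ell/2}$. The part of $U$ with $s\ne s'$ is centred, with second moment at most
$$
\mathbb E\langle f_1,g_2\rangle^2+\mathbb E\langle f_1,g_2\rangle\langle f_2,g_1\rangle=K+Kr^\ell\le2K .
$$
By (C2) and (A.2), the diagonal part has variance at most
$$
M^{-1}K^2\max_{O,O'}\|f_O\|_4^2\,\|g_{O'}\|_4^2\le2^{-\varepsilon h}h^{C\ell}=o(1).
$$
Thus $\mathbb V(U)=\mathcal O(K)$ in both cases. By Chebyshev's inequality and (A.2), both errors of the test $U\ge Kr^{\ell/2}/2$, averaged over $\omega$, are $\mathcal O(h^{-2})$.

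*Step 4: the other null laws.* Averaged over $\omega$, the law of $Z$ is $\nu_{\bar q}$ with $\bar q$ uniform. Apply Lemma B.2 to this law with $u=\log h$. The modified test is invariant. On average over $\omega$, its level over all $q$ is $\mathcal O(1/h)$ and its power tends to one. Hence $\mathbb EA_r(P^\omega)\to1$. ∎

### A.3 Proof of Theorem 3

Under the null hypothesis, $\mathbb E\bar S\le2$ by Theorem 1(i). Markov's inequality gives the level.

Fix $y$ in the given set and put $r=n^*(P;\mathbf k^y)/n$, so that $tr\le\rho_y$. There is an invariant test $T$ at rate $r$ with level at most $0.01$ and power at least $0.99$. By Markov's inequality, $\mathbb E[T\mid Y]\ge0.8$ with probability at least $0.95$.

For each positive $q$, Lemma B.3 gives an invariant test $T_q$ at rate $\rho_y$ with $\mathbb E_qT_q\le0.6^t$. On the event above,
$$\mathbb E[T_q\mid Y]\ge1-2(0.2+0.1)=0.4$$
for all $q$ simultaneously. Theorem 1(iii) then yields $\hat S_{\rho_y}(\mathbf k^y)\ge0.16\cdot0.6^{-t}$.

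By Fubini's theorem and Markov's inequality, with probability at least $0.9$ this bound holds on at least half of the $\mu$-mass of the set. Since $\log(1/0.6)>1/2$, we then have $\bar S\ge0.08\,w\,e^{t/2}\ge2/\alpha$. ∎

### A.4 Proof of Theorem 4

Put $\delta_i=(p_i-p)/\sqrt{p(1-p)}$ and $\bar q=(p,1-p)$.

*Proof of (i).* Let $\chi^2$ be the divergence of the uniform mixture of the rearranged alternatives from $\nu_{\bar q}$, at rate $r$. Then $A_r\le\sqrt{\chi^2}/2$, and
$$
1+\chi^2=\mathbb E_\sigma\prod_i(1+r\delta_i\delta_{\sigma(i)})\le\mathbb E_\sigma\exp\Big(r\sum_i\delta_i\delta_{\sigma(i)}\Big).\tag{A.3}
$$
Let $\theta_I=|I|^{-1/2}(\sum_{I_0}\delta_i-\sum_{I_1}\delta_i)$ be the Haar coefficients, and let $\bar\delta_I$ be the mean of $\delta$ on $I$. For nodes of equal height, let $M(I,I')$ be the average of
$$\exp\Big(r\sum_{i\in I}(\delta_i-\bar\delta_I)(\delta_{\sigma(i)}-\bar\delta_{I'})\Big)$$
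over the isomorphisms $\sigma:I\to I'$. The right-hand side of (A.3) is $M([n],[n])$, and
$$
M(I,I')=\tfrac12e^{r\theta_I\theta_{I'}}M(I_0,I_0')M(I_1,I_1')+\tfrac12e^{-r\theta_I\theta_{I'}}M(I_0,I_1')M(I_1,I_0').
$$
Set $u=0$ at the leaves, and define
$$
\bar u_I=\frac{u_{I_0}+u_{I_1}}{\sqrt2},\qquad d_I=\frac{u_{I_0}-u_{I_1}}{\sqrt2},\qquad u_I=\bar u_I+\bar u_I^2+r\theta_I^2 .
$$
We claim that $M(I,I')\le\exp(u_Iu_{I'})$. This holds at the leaves. By induction, using $\cosh(a+b)\le e^{a^2+b^2}$ and $|d_I|\le\bar u_I$,
$$
\begin{aligned}
M(I,I')&\le e^{\bar u_I\bar u_{I'}}\cosh(r\theta_I\theta_{I'}+d_Id_{I'})\\
&\le\exp\big(\bar u_I\bar u_{I'}+r^2\theta_I^2\theta_{I'}^2+\bar u_I^2\bar u_{I'}^2\big)\le e^{u_Iu_{I'}}.
\end{aligned}
$$

Now set $z=0$ at the leaves and $z_I=\theta_I^2+(z_{I_0}+z_{I_1})/\sqrt2$. By Bessel's inequality, the squared coefficients at depth $j$ below $I$ sum to at most
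$$nR^2(I,2^{-j-1}|I|)\le n\Delta\,2^{(j+1)/2}.$$
At the last depth they vanish by Assumption 2. Hence $z_I\le\sqrt2\,hn\Delta$, and the hypothesis gives $rz_I\le1/(3h)$.

By induction on the height $j$ of $I$, we have $u_I\le(1+1/h)^jrz_I$. Indeed, this bound for the children gives $\bar u_I\le e\,rz_I\le1/h$, so that $u_I\le(1+1/h)\bar u_I+r\theta_I^2$. In particular $u_{[n]}\le1/h$. Therefore $\chi^2\le e^{1/h^2}-1\le2/h^2$, which proves (i).

*Proof of (ii).* Let $(I,b)$ attain $\Delta$, and write $R^2=R^2(I,b)$ and $L=|I|/b$. Maximality gives $R^2\ge\sqrt{2/b}\,R^2(I,2)$. Hence
$$\sum_{i\in I}\delta_i^2=nR^2(I,2)\le bnR^2/2.$$
Let $\mathbf B$ be the matrix with entry $1/b$ when $i\neq j$ lie in a common block of $I$, and zero otherwise. On $I$, it is the block-averaging projection minus $1/b$ times the identity. Consequently
$$
\delta^\top\mathbf B\delta\ge nR^2/2,\qquad\|\mathbf B\delta\|^2\le4nR^2,\qquad\|\mathbf B\|_F^2\le L .
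$$

Let $\xi_i=\mathbb 1_{\{Z_i\ne*\}}(\mathbb 1_{\{Z_i=1\}}-p)/\sqrt{p(1-p)}$ and $U=\xi^\top\mathbf B\xi$. Under $P$, the $\xi_i$ are independent, with means $r\delta_i$ and variances at most $2\Lambda r$. Since $\mathbf B$ has zero diagonal,
$$
\mathbb EU\ge r^2nR^2/2,\qquad\mathbb V(U)\le32\Lambda r^3nR^2+8\Lambda^2r^2L .
$$
Under $\nu_{\bar q}$, the variable $U$ is centred and obeys the same variance bound. Take $rn=C\Lambda\sqrt L/R^2=C\Lambda/\Delta$ with $C$ large. Then both errors of the test $U\ge r^2nR^2/4$ are at most $10^{-6}$.

Apply Lemma B.3 with $t=\mathcal O(h)$. This gives a test at rate $tr$ with power at least $0.9975$, whose rejection probability under $\nu_{\bar q}$ is at most $0.005\,e^{-400}/n$. It depends only on the coordinates in $I$ and is invariant under the automorphisms of $I$.

Run this test on every node of the same height and take the maximum. The result has power at least $0.9975$ against every $\sigma P$, and rejection probability at most $0.005\,e^{-400}$ under $\nu_{\bar q}$. Lemma B.2 with $u=400$ gives $A_{tr}(P)\ge0.99$. ∎

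### A.5 Proof of Theorem 5

Rescale so that $\tau=1$, and put $r_0=n^*_{\rm full}(P)/n$. All rates used below are at most $CJhr_0\le1$.

Draw $\sigma$ uniformly from $\mathcal G$ and then draw the responses from $\sigma P$. We call their law the mixture. Since $\mathcal G$ is transitive, each response has the law $\bar P=n^{-1}\sum_iP_i$.

Let $Y_i^\circ$ equal $Y_i$ inside $[-B,B)^d$ and a fixed symbol outside, and let $C_i$ be the label. For $V\in\{Y^\circ,C\}$, let $Z^V$ be the observation of $V$ at rate $r$. Let $\Psi_V(r)$ be the Kullback–Leibler divergence of its law under the mixture from its law under $\bar P^{\otimes n}$.

This is the expected multi-information of a random subset of the coordinates. It is therefore a polynomial in $r$, with $\Psi_V(0)=0$ and
$$
\Psi_V'(r)=\sum_i\mathrm{MI}(V_i;Z^V_{-i}).
$$
By data processing, this derivative is non-decreasing.

*Step 1: the labels retain the information.* Replacing $Y$ by $Y^\circ$ changes each rejection probability by at most $0.01$. At rate $r_0$, the two laws thus have total variation distance at least $0.97$. Pinsker's inequality gives $\Psi_{Y^\circ}(r_0)\ge1$, so $\Psi'_{Y^\circ}(r_0)\ge1/r_0$.

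We now replace coordinates one at a time, as in the tensorization of the less-noisy order (Polyanskiy and Wu, 2017). Fix $i\neq j$, and let $E$ denote the observations at the remaining coordinates. Given $E$, the noise $\varepsilon_j$ is still independent of $(Y_i^\circ,W_j)$. Lemma B.4 gives
$$
r_0\,\mathrm{MI}(Y_i^\circ;Y_j^\circ\mid E)\le2r_0\,\mathrm{MI}(Y_i^\circ;C_j\mid E)+n^{-3}.
$$
So replacing $Y_j^\circ$ at rate $r_0$ by $C_j$ at rate $2r_0$ loses at most $n^{-3}$ of information about $Y_i^\circ$.

Make this replacement for all $j\ne i$, apply Lemma B.4 once more to $Y_i^\circ$ itself, and sum over $i$. The result is $\Psi'_{Y^\circ}(r_0)\le2\Psi'_C(2r_0)+1/n$. Writing $\Psi=\Psi_C$ and $\beta(r)=r\Psi'(r)$, we obtain
$$
\beta(2r_0)\ge1/2 .\tag{A.4}
$$

*Step 2: the log-likelihood ratio concentrates.* Let $\bar q$ be the label law under $\bar P$. Let $g$ be the log-density of the mixture law of $Z=Z^C$ with respect to $\nu_{\bar q}$. It is invariant, so it has the same distribution under every $\sigma P$, with mean $\Psi(r)$.

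Let $g_i$ be the log-density of $Z_{-i}$. The conditional density $v_i=e^{g-g_i}$ is at most $n$, because $P_j\le n\bar P$ for every $j$. On $[0,n]$,
$$v\log^2v\le C_1h\,(v\log v-v+1)$$
for an absolute constant $C_1\ge1$.

Apply (C3) under the product law induced by $P$. The sum $\sum_i(g-g_i)^2$ is invariant, so its mean may be computed under the mixture. This gives
$$
\mathbb V_P(g)\le\sum_i\mathbb E\log^2v_i\le C_1h\sum_i\mathbb E\log v_i=C_1h\,\beta(r).\tag{A.5}
$$

*Step 3: choice of the rate.* Monotonicity of $\Psi'$ gives $\Psi(r)\ge\beta(r/2)$. Also $\beta\le n\log n\le2^{2h}$. Put $Q=1600\,C_1h$. Since $J\ge h$, (A.4) and monotonicity provide a rate $r_1\le CJr_0$ with $\beta(r_1)\ge\max(2Q,1000J)$.

Suppose that $\beta(2^jr_1)>\beta(2^{j-1}r_1)^2/Q$ for all $j\ge1$ with $2^j\le4h$. Then $\beta(2^jr_1)\ge2^{2^j}$ for these $j$. For the largest of them, this contradicts $\beta\le2^{2h}$. Hence some $r\in[2r_1,4hr_1]$ satisfies
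$$
\beta(r)\le\Psi(r)^2/Q,\qquad\Psi(r)\ge1000J .
$$
By (A.5) and Chebyshev's inequality, the test $g\ge500J$ has power at least $0.9975$ at this rate. Its rejection probability under $\nu_{\bar q}$ is at most $e^{-500J}$. Lemma B.2 with $u=400J$ gives $A_r(P)\ge0.99$, and $r\le CJhr_0$. ∎

## B Auxiliary Results

A *word* is an element of $\{0,\dots,m\}^n$, and its *order* is the number of its non-zero letters. By Burnside's lemma, $F(\rho)$ is the generating function of the orbits of words by order.

**Lemma B.1 (Orbit counts).**

(i) If $mh\rho<1$, then $F(\rho)-1\le m\rho/(1-mh\rho)$.

(ii) For fixed $J$ and $x<\gamma_J$, we have $F(x/h)=1+\mathcal O(1/h)$.

(iii) In the tree of height $H$, let $K$ be the number of orbits of order $\ell$ whose $\ell-1$ branch points have distinct heights. For fixed $J$, all large $\ell$ and all $H\ge\ell$,
$$(H-\ell)^{\ell-1}\gamma_J^{-\ell}\le K\le3H^{\ell-1}\gamma_J^{-\ell}.$$

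*Proof.* Let $1+u_j(\rho)$ be the generating function at height $j$. An orbit is an unordered pair of orbits of the two subtrees. Hence $u_0(\rho)=m\rho$ and
$$
u_{j+1}(\rho)=u_j(\rho)+\tfrac12u_j(\rho)^2+\tfrac12u_j(\rho^2).
$$

(i) The coefficients are non-negative integers, so $u_j(\rho^2)\le u_j(\rho)^2$. Thus $u_{j+1}\le u_j+u_j^2$, which gives $1/u_{j+1}\ge1/u_j-1$. Iterating proves the claim.

(ii) Let $\rho=x/h$. Since $\int_m^\infty2\,\mathrm dv/(v^2+m)=\gamma_J>x$, there is $m'>m$ for which the solution of
$$V'=(V^2+m')/2,\qquad V(0)=m,$$
is finite on $[0,x]$. By (i), $u_j(\rho^2)\le m'\rho^2$ for all $j\le h$ when $h$ is large. Then $v_j=u_j(\rho)/\rho$ satisfies $v_{j+1}\le v_j+\rho(v_j^2+m')/2$. As $V$ is increasing and convex, induction gives $v_j\le V(j\rho)$. Hence $u_h(\rho)\le\rho V(x)$.

(iii) We have $K=\binom H{\ell-1}a_\ell$. Here $a_\ell$ counts the unordered rooted binary trees with $\ell$ leaves, coloured with $m$ colours, whose internal nodes are ranked compatibly with ancestry.

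Let $V(t)=\sum_\ell a_\ell t^{\ell-1}/(\ell-1)!$. Removing the root leaves an unordered pair of such trees with interleaved ranks. The swap fixes an ordered pair only if it consists of two single leaves of the same colour. Therefore $V'=(V^2+m)/2$ and $V(0)=m$, so
$$V(t)=\sqrt m\tan\big(\sqrt m\,t/2+\arctan\sqrt m\big).$$
The unique singularity nearest to zero is a simple pole at $\gamma_J$, with principal part $2/(\gamma_J-t)$. Hence $a_\ell/(\ell-1)!\sim2\gamma_J^{-\ell}$, and the bounds follow. ∎

The next lemma uses the maximized null likelihood, as in Wasserman et al. (2020).

**Lemma B.2 (Unknown marginal).** Suppose that the labels are independent and that their average law is $\bar q$. Let $\lambda(z)=\log\max_q\nu_q(z)/\nu_{\bar q}(z)$, with $\lambda=\infty$ off the support of $\nu_{\bar q}$. For any test $T$ and any $u>0$, the test $T\,\mathbb 1_{\{\lambda\le u\}}$ has level at most $e^u\,\mathbb E_{\bar q}T$. Its power is at least that of $T$ minus $m/u$.

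*Proof.* The level bound holds because $\nu_q\le e^u\nu_{\bar q}$ on $\{\lambda\le u\}$.

For the power, note that $\lambda\ge0$, and that $\lambda=0$ if no label is observed. Condition on the number $s\ge1$ of observed labels, and let $N_c$ be their counts. Since the Kullback–Leibler divergence is at most the $\chi^2$-divergence,
$$\lambda\le\sum_{c:\bar q_c>0}\frac{(N_c-s\bar q_c)^2}{s\bar q_c}.$$
The observed indices are sampled without replacement. So $N_c$ is a sum of $s$ indicators with mean $\bar q_c$ and non-positive covariances. Hence $\mathbb E\lambda\le\sum_c(1-\bar q_c)=m$, and Markov's inequality applies. ∎

**Lemma B.3 (Amplification).** Let $T$ be a test at rate $r$ with $\mathbb E_qT\le a\le0.01$, and let $tr\le\rho\le1$ for a positive integer $t$. There is a test $T_q$ at rate $\rho$ with $\mathbb E_qT_q\le0.6^t$ such that, under every law of the labels,
$$1-\mathbb ET_q\le2\big(1-\mathbb ET+\sqrt a\big).$$
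It inherits the permutation symmetries of $T$ and uses only the coordinates that $T$ uses.

*Proof.* Call a set of observed indices bad if the conditional mean of $T$ under $\nu_q$, given this set, exceeds $\sqrt a$. A bad set occurs with probability at most $\sqrt a$, whatever the law of the labels. Let $T'$ equal $0$ on bad sets and $T$ otherwise.

Assign each index observed at rate $\rho$ independently to at most one of $t$ batches, with probability $r/\rho$ for each batch. Every batch is then an observation at rate $r$. Run $T'$ on the batches with independent randomization. Let $T_q$ be the conditional probability, given $Z$, that at least half of them reject.

Under $\nu_q$ and given the index sets, the batches are independent and each rejects with probability at most $0.1$. Chernoff's bound gives $\mathbb E_qT_q\le(2\sqrt{0.1\cdot0.9})^t=0.6^t$. The other bound is Markov's inequality for the number of accepting batches. ∎

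**Lemma B.4 (Binning Gaussian noise).** Consider the grid of Theorem 5 with $\tau=1$ and $c=c(d)$ small enough. Let $Y=W+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(U,W)$. Define $Y^\circ$ and the label $C$ as in Appendix A.5. Then
$$\mathrm{MI}(U;Y^\circ)\le2\,\mathrm{MI}(U;C)+n^{-3}.$$

*Proof.* Let $p_U$ and $\bar p$ be the conditional and marginal densities of $Y$, and let $[\,\cdot\,]$ denote averaging over the grid cubes. Put
$$
\varphi(u,v)=u\log\frac uv-u+v=\int_0^1\frac{t\,(u-v)^2}{(1-t)u+tv}\,\mathrm dt .
$$
The two informations are the integrals over $[-B,B)^d$ of $\mathbb E\varphi(p_U,\bar p)$ and $\mathbb E\varphi([p_U],[\bar p])$, plus a common non-negative term for the complement.

Let $\eta=n^{-4d-14}$. Group the cubes into cubic blocks of side $a'\asymp c'h^{-1/2}$, where $c'=c'(d)$ is small. We use two properties of a standard normal location mixture $p$.

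First, $p\le1$, and Jensen's inequality gives $|\nabla\log p|^2\le2\log(1/p)$, as in Jiang and Zhang (2009). Thus $\sqrt{\log(1/p)}$ is $1$-Lipschitz. On any block where $\sup p\ge\eta^2$, it follows that $\sup p\le1.1\inf p$.

Second, by Fourier inversion, the directional derivatives of $p$ of order $j$ are bounded by $j!$. On each block, $p$ is therefore within $\eta^2$ of a Taylor polynomial of degree $\mathcal O(h)$.

So on a block $E$, the function $f=p_U-\bar p$ is within $2\eta^2$ of such a polynomial $g$. The Poincaré inequality on each cube and (C4) give, in $L^2(E)$,
$$\|g-[g]\|\le\mathcal O(ah^2/a')\,\|g\|\le0.1\,\|g\|,$$
provided that $c$ is small. Hence $\|f-[f]\|\le0.1\|f\|+2.2\eta^2|E|^{1/2}$. By Pythagoras' theorem,
$$
\|f\|^2\le1.1\,\|[f]\|^2+11\eta^4|E| .\tag{B.1}
$$

If $\sup_E\bar p<\eta$, then $\mathbb E\varphi(p_U,\bar p)\le\bar p\log(1/\bar p)\le\sqrt\eta$ on $E$.

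Otherwise, let $p_t=(1-t)p_U+t\bar p$. For $t\ge\eta$, the first property applies to $p_t$. Together with (B.1), it gives
$$
\int_E\frac{f^2}{p_t}\le2\int_E\frac{[f]^2}{[p_t]}+13\eta^2|E| .
$$
For $t<\eta$, we have $tf^2/p_t\le1$.

Integrate over $t$, take expectations and sum over the blocks. The total additive error is at most $15\sqrt\eta\,(2n)^d\le n^{-3}$. ∎

## C External Results

**(C1) Tensorization of maximal correlation** (Witsenhausen, 1975). Let the pairs $(Y_i,Z_i)$ be independent. Suppose that $\mathbb V(\mathbb E[g(Z_i)\mid Y_i])\le\rho\,\mathbb V(g(Z_i))$ for all $i$ and all square-integrable $g$. Then $\mathbb V(\mathbb E[T(Z)\mid Y])\le\rho\,\mathbb V(T(Z))$ for all square-integrable $T$.

**(C2) Hypercontractivity** (O'Donnell, 2014, Chapter 10). Consider a product of finite probability spaces in which every outcome of each factor has probability at least $\lambda$. If $f$ is a sum of functions of at most $\ell$ coordinates each, then $\|f\|_4\le(\sqrt3\,\lambda^{-1/4})^\ell\|f\|_2$.

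**(C3) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Z_1,\dots,Z_n$ be independent and let $g(Z)$ be square-integrable. For any square-integrable $g_i(Z_{-i})$, we have $\mathbb V(g)\le\sum_i\mathbb E(g-g_i)^2$.

**(C4) Markov's inequality in $L^2$** (Hille et al., 1937). There is an absolute constant $C$ such that every polynomial $g$ of degree at most $\ell$ satisfies $\|g'\|_{L^2[0,1]}\le C\ell^2\|g\|_{L^2[0,1]}$. Applied in each coordinate on a cube of side $a'$ in $\mathbb R^d$, it gives $\|\nabla g\|\le C\sqrt d\,\ell^2\|g\|/a'$.
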